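# A Complete Logic of Strict Dominance for Independent Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

One source of evidence dominates another, in Blackwell's sense, if it is at least as useful for every prior and every decision problem. We determine the finite patterns of strict dominance that can occur among combinations of conditionally independent sources. Suppose that each source is informative and leaves any two hypotheses a common possible observation. Then strict dominance is a strict partial order, it survives the addition of independent evidence, and it ranks every source above having no evidence. We show that there are no other propositional laws. Every finite part of an order with these properties is realized by finite sources over two hypotheses, each consisting of a random number of tosses of one coin. If countably many observations are allowed, every finitely generated order of this kind is realized in full. We obtain a complete axiomatization of the propositional logic of strict dominance, and show that its satisfiability problem is PSPACE-complete. The logic does not express ties between combinations.

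## 1 Introduction

Alice holds a coin that is either fair or double-headed, and Bob would like to know which. She offers him two kinds of report. For the first kind, she tosses the coin once with probability 0.8 and three times with probability 0.2. For the second, she tosses it twice with probability 0.6, and otherwise not at all. Bob sees the results of the tosses. Which kind should he ask for?

If he gets one report, the answer depends on his prior. If he gets two reports of the same kind, the first kind is at least as good whatever his prior and whatever he has at stake. If he gets three, the answer depends on his prior again.

How much stranger can such comparisons be? Could one source be better for every even number of reports and for no odd number? Given several comparisons between bodies of evidence, which others is Bob entitled to infer?

Halpern and Pucella [2003, 2006] developed a logic for reasoning about evidence when no prior is available. Following Shafer [1982] and Halpern and Fagin [1992], they assign numerical weights to observations, and combine independent observations by Dempster's Rule. Their logic describes one evidence space at a time, and its axioms depend on the sets of hypotheses and observations. Bob's question calls for laws that relate different spaces, and that hold whatever the hypotheses and observations are.

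The standard way to compare evidence spaces without a prior is due to Blackwell [1951, 1953]. He showed that dominance is preserved by independent combination, and asked whether repetition can make incomparable sources comparable. It can [Torgersen 1970; Azrieli 2014]. Mu, Pomatto, Strack, and Tamuz [2021] characterized dominance in all sufficiently large samples, for generic pairs with two hypotheses and bounded log-likelihood ratios. They also showed that dominance can hold for two copies and fail for three, and that an independent third source can create it. Farooq, Fritz, Haapasalo, and Tomamichel [2024] treat large samples with more hypotheses.

Similar effects are known for sums of random variables [Aubrun and Nechita 2009] and for quantum entanglement [Jonathan and Plenio 1999; Duan, Feng, Li, and Ying 2005]. Fritz [2017] studies them in general ordered commutative monoids. This literature provides asymptotic criteria and particular examples. To our knowledge, it does not say which patterns are possible at finite sample sizes.

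We answer that question for strict dominance, among informative sources that leave any two hypotheses a common possible observation. Strict dominance then obeys four elementary laws. Our main theorem says that every finite part of an order obeying them occurs, with exactly the prescribed dominances and incomparabilities. Reports like Alice's already suffice. If the number of tosses may be unbounded, any finitely generated order of this kind occurs at all sample sizes simultaneously. In particular, the sample sizes at which one source dominates another can then be any set closed under addition.

Section 2 defines dominance and states the main theorem. Section 3 proves it, together with finite analogues for stochastic dominance and majorization. Section 4 derives the axiomatization, and Section 5 determines the complexity of the logic.

## 2 Comparing and combining evidence

Fix a finite set $\mathcal H$ of at least two hypotheses. An *evidence space* $\mathcal E$ consists of a set $\mathcal O$ of observations and a probability measure $\mu_h$ on $\mathcal O$ for each $h\in\mathcal H$. We call $\mathcal E$ finite or countable according to the size of $\mathcal O$.

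The *combination* $\mathcal E\otimes\mathcal E'$ has observations $\mathcal O\times\mathcal O'$ and measures $\mu_h\times\mu'_h$. Halpern and Pucella's weight of evidence is $\mu_h(ob)$ normalized over $h$, so the weight of a pair of observations is the Dempster combination of their separate weights. Given $\mathcal E_1,\dots,\mathcal E_k$ and $m\in\mathbb N^k$, let $\mathcal E^m$ combine $m_j$ copies of each $\mathcal E_j$. The space $\mathcal E^0$ has a single observation.

We say that $\mathcal E$ *dominates* $\mathcal E'$, written $\mathcal E\succeq\mathcal E'$, if there is a stochastic matrix $\kappa$ such that
$$\mu'_h(ob')=\sum_{ob}\mu_h(ob)\,\kappa(ob,ob')\quad\text{for all }h\text{ and }ob'.$$
Thus an agent with access to $\mathcal E$ can simulate $\mathcal E'$ without knowing the hypothesis. Blackwell [1953] showed that this is the same as being at least as useful in every decision problem. Dominance is transitive and is preserved by combination. Two spaces are *equivalent* if each dominates the other. We write $\mathcal E\succ\mathcal E'$ if $\mathcal E\succeq\mathcal E'$ and they are not equivalent.

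To refute dominance, fix two hypotheses $h,h'$, and for $t>0$ let
$$g(\mathcal E,t)=\sum_{ob}\bigl(\mu_h(ob)-t\mu_{h'}(ob)\bigr)_+ ,$$
where $x_+=\max(x,0)$. With prior odds $t:1$ for $h'$ against $h$, the best probability of guessing correctly between them is $(t+g(\mathcal E,t))/(1+t)$. Subadditivity of $x_+$ gives
$$\mathcal E\succeq\mathcal E'\ \Longrightarrow\ g(\mathcal E,t)\ge g(\mathcal E',t).\tag{1}$$

Alice's reports are instances of a general construction. For a space $\mathcal B$ and a distribution $\nu$ on $\mathbb N$, the space $\mathcal B[\nu]$ draws a number from $\nu$, independently of the hypothesis, and returns that many independent observations from $\mathcal B$. Write $\nu\ge_{st}\nu'$ if $\nu([x,\infty))\ge\nu'([x,\infty))$ for all $x$. Then
$$\mathcal B[\nu]\otimes\mathcal B[\nu']\text{ is equivalent to }\mathcal B[\nu*\nu'],\tag{2}$$
$$\nu\ge_{st}\nu'\ \Longrightarrow\ \mathcal B[\nu]\succeq\mathcal B[\nu'].\tag{3}$$
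For (2), concatenate the two sequences. In the other direction, divide the sequence using the conditional distribution of the first length given the total. For (3), couple the lengths so that the second is never larger, and discard the surplus.

**Example 2.1:** Let $\mathcal B$ be one toss of Alice's coin, with $h$ double-headed and $h'$ fair. Then $g(\mathcal B[\nu],t)=\sum_x\nu(x)(1-t2^{-x})_+$. The two distributions in the introduction are taken from Aubrun and Nechita [2009, Example 1.4].

For one report of the first and second kind, the values of $g$ are $0.15$ and $0.3$ at $t=2$, but $0.1$ and $0$ at $t=4$. So the reports are incomparable. For two reports, the first kind gives 2, 4, 6 tosses with probabilities $0.64, 0.32, 0.04$, and the second gives 0, 2, 4 tosses with probabilities $0.16, 0.48, 0.36$. Here (3) gives dominance. For three reports, the values at $t=8$ are $0.385875$ and $0.405$, while at $t=64$ only the first is positive. ∎

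Call a space *regular* if its measures $\mu_h$ are not all equal, and any two of them give positive probability to some common observation. Let $e_1,\dots,e_k$ be the unit vectors. A relation $\sqsupset$ on $\mathbb N^k$ is an *admissible order* if it is irreflexive and transitive, $m\sqsupset n$ implies $m+c\sqsupset n+c$ for all $c\in\mathbb N^k$, and $e_j\sqsupset0$ for all $j$. We write $\sqsupseteq$ for its reflexive closure. Note that $m\ge n$ componentwise implies $m\sqsupseteq n$.

**Proposition 2.2:** *If $\mathcal E_1,\dots,\mathcal E_k$ are regular, then the relation $\mathcal E^m\succ\mathcal E^n$ is an admissible order.*

**Proof:** Only the preservation of strictness under combination needs an argument. Let
$$I(\mathcal E)=-\sum_{h\ne h'}\log\sum_{ob}\sqrt{\mu_h(ob)\mu_{h'}(ob)}.$$
This is additive under combination and finite on every $\mathcal E^m$. If $\kappa$ witnesses $\mathcal E\succeq\mathcal E'$, the Cauchy–Schwarz inequality gives
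$$\sqrt{\mu'_h(ob')\mu'_{h'}(ob')}\ \ge\ \sum_{ob}\kappa(ob,ob')\sqrt{\mu_h(ob)\mu_{h'}(ob)}.$$
Summing over $ob'$ shows that $I(\mathcal E)\ge I(\mathcal E')$.

Suppose that these values are finite and equal. Then, for each $ob'$, the vectors $\mu_h(\cdot)\kappa(\cdot,ob')$ are all multiples of one probability vector $\kappa'(ob',\cdot)$. Hence $\mu_h(ob)\kappa(ob,ob')=\mu'_h(ob')\kappa'(ob',ob)$, and summing over $ob'$ gives $\mathcal E'\succeq\mathcal E$. So a dominance $\mathcal E^m\succeq\mathcal E^n$ is strict exactly when $I(\mathcal E^m)>I(\mathcal E^n)$. Additivity finishes the proof. ∎

Admissible orders are easy to produce. Let $\Pi$ be a finite set of pairs from $\mathbb N^k$. Write $a+c\to_\Pi b+c$ whenever $c\in\mathbb N^k$ and $(a,b)$ is in $\Pi$ or has the form $(e_j,0)$. Let $\to_\Pi^+$ be the transitive closure. Every admissible order containing $\Pi$ contains $\to_\Pi^+$. An admissible order of the form $\to_\Pi^+$ is *finitely generated*.

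A *pricing* of $\Pi$ is a function $\lambda(m)=\sum_j\lambda_jm_j$, with positive integer coefficients, such that $\lambda(a)>\lambda(b)$ for all $(a,b)\in\Pi$.

**Lemma 2.3:** *The relation $\to_\Pi^+$ is admissible if and only if $\Pi$ has a pricing.*

**Proof:** Only irreflexivity is at issue, and a pricing ensures it. For the converse, add the pairs $(e_j,0)$ to $\Pi$. Gordan's theorem [Schrijver 1986] says that, given finitely many rational vectors, either some rational linear function is positive on all of them, or some nontrivial nonnegative rational combination of them is zero. Apply it to the differences $a_i-b_i$ of the pairs. If there is no pricing, then $\sum c_ia_i=\sum c_ib_i$ for some $c_i\in\mathbb N$, not all zero. But $\sum c_ia_i\to_\Pi^+\sum c_ib_i$. ∎

A *base* is a finite evidence space with hypotheses $h,h'$ such that $\mu_h\ne\mu_{h'}$ and every observation possible under $h$ is possible under $h'$. A toss of Alice's coin is a base. So is every finite regular space with positive likelihoods.

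**Theorem 2.4:** *Let $\mathcal B$ be a base, and let $\sqsupset$ be an admissible order on $\mathbb N^k$.*

*(a) For every finite $F\subseteq\mathbb N^k$, there are finitely supported rational distributions $\nu_1,\dots,\nu_k$ such that the spaces $\mathcal E_j=\mathcal B[\nu_j]$ satisfy*
$$\mathcal E^m\succeq\mathcal E^n\iff m\sqsupseteq n\tag{4}$$
*for all $m,n\in F$.*

*(b) If $\sqsupset$ is finitely generated, there are distributions $\nu_1,\dots,\nu_k$ on $\mathbb N$, possibly with infinite support, for which (4) holds for all $m,n\in\mathbb N^k$.*

Infinite support cannot in general be avoided in (b). Among finite regular spaces with two hypotheses and positive likelihoods, enough copies of any one dominate any other [Mu et al. 2021, Section 3.2]. The componentwise order on $\mathbb N^2$ lacks this property.

**Corollary 2.5:** *For countable evidence spaces over two hypotheses:*

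*(a) A set $S$ of positive integers is the set of sample sizes at which some space dominates some other if and only if $S$ is closed under addition. If $S$ also has finite complement, finite spaces suffice.*

*(b) A set $U\subseteq\mathbb N^k$ has the form $\{n:\mathcal A\otimes\mathcal E^n\succeq\mathcal A'\otimes\mathcal E^n\}$, for some $\mathcal A,\mathcal A',\mathcal E_1,\dots,\mathcal E_k$, if and only if $U$ is upward closed.*

**Proof:** Both conditions are necessary because combination preserves dominance.

For (a), every additively closed set of positive integers is finitely generated. Let $\Pi$ consist of the pairs $(se_1,se_2)$, for $s$ a generator. It has the pricing $(2,1)$. No step increases the sum of the coordinates, so $ne_1\to_\Pi^+ne_2$ exactly when $n\in S$. Apply Theorem 2.4(b). If the complement is finite, apply part (a) of the theorem instead, with $F$ covering the generators and the omitted sizes.

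For (b), $U$ has finitely many minimal elements, by Dickson's lemma. Use the pairs $((1,0,u),(0,1,u))$ for these elements $u$, with pricing $(2,1,\dots,1)$. A derivation from $(1,0,n)$ to $(0,1,n)$ must use one such pair and discard nothing, so it exists exactly when $n\in U$. ∎

The failures of dominance that we construct may be numerically very small. With more hypotheses they can be made extreme.

**Corollary 2.6:** *For every admissible order, finite $F$, and $\epsilon>0$, there are finite spaces over some finite set of hypotheses that satisfy (4) on $F$ and have the following property. Whenever $m,n\in F$ and $m\not\sqsupseteq n$, there are a prior and a guessing task whose optimal success probability is at most $\epsilon$ with $\mathcal E^m$ and at least $1-\epsilon$ with $\mathcal E^n$.*

## 3 Constructing evidence

Fix an admissible order and a finite set $F$. Enlarging $F$, we assume that it contains the unit vectors and is closed downward componentwise. By Lemma 2.3, the pairs $m\sqsupset n$ in $F$ have a pricing $\lambda$. Let $\Lambda=\max_{m\in F}\lambda(m)$. Then $|m|=\sum_jm_j\le\Lambda$ for $m\in F$.

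The main step is to realize the order by products of polynomials. We write $Q^m=\prod_jQ_j^{m_j}$, and compare polynomials coefficient by coefficient.

**Lemma 3.1:** *There are polynomials $Q_1,\dots,Q_k\in\mathbb N[z]$ with constant term 1 such that, for $m,n\in F$:*

*(a) if $m\sqsupset n$, then $Q^m\ge Q^n$;*

*(b) if $m\not\sqsupseteq n$, then some power of $z$ occurs in $Q^n$ but not in $Q^m$.*

The idea is to give each combination $v$ a target exponent, divided into pieces among the sources in $v$. Whenever the order requires another combination to reach the same sum, we divide that sum afresh, using new generic numbers. This resembles the unfolding of a Petri net [Nielsen, Plotkin, and Winskel 1981], and is related in spirit to Trnková's [1975] representation of commutative semigroups by addition of sets. The difficulty is that the process need not end. We stop it at a small scale, and use the gaps in price to supply the missing terms.

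**Proof:** We work with real exponents until the last step.

*Step 1: pieces.* A *piece* has a type in $\{1,\dots,k\}$, a positive real size, and a generation in $\mathbb N$. For a finite multiset $X$ of pieces, let $\operatorname{size}(X)$ be its total size, let $\operatorname{type}(X)\in\mathbb N^k$ count its types, and put $\lambda(X)=\lambda(\operatorname{type}(X))$.

Choose *targets* $t_v\in[1,2]$, for $v\in F\setminus\{0\}$, that are linearly independent over $\mathbb Q$. At any point in the construction, let $V$ be the rational span of the targets and the sizes of the existing pieces.

To *split* a positive $x\in V$ according to $m\in F\setminus\{0\}$ is to create $|m|$ new pieces of total type $m$ and total size $x$. We require that each have size at least $x/(2\Lambda)$, and that the sizes of all but the last be linearly independent over $\mathbb Q$ modulo $V$. Since $V$ is countable, we can achieve this by choosing those sizes close to $x/|m|$. With $V$ taken just before the split, we have:

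$(*)$ Just after a split, any multiset whose size lies in $V$ contains all the new pieces equally often.

Indeed, if the new pieces have sizes $y_1,\dots,y_r$ and multiplicities $c_1,\dots,c_r$, the total size is congruent to $\sum_{i<r}(c_i-c_r)y_i$ modulo $V$.

*Step 2: refinement.* First split each $t_v$ according to $v$. Call the result $X_v$, and give its pieces generation 0. A *$v$-cut* is any multiset of pieces of size $t_v$, and a *cut* is a $v$-cut for some $v$. Put
$$\delta=(2\Lambda)^{-(\Lambda^2+\Lambda+1)}.$$
Now repeat the following as long as possible. Choose a pair $(X,m)$, not chosen before, such that

- $X$ is contained in a cut and $\operatorname{size}(X)>\delta$;
- $m$ and $\operatorname{type}(X)$ are in $F$, and $m\sqsupset\operatorname{type}(X)$.

Split $\operatorname{size}(X)$ according to $m$, obtaining $X'$. The generation of the new pieces is one more than the largest generation in $X$. From then on, replacing $X$ by $X'$ inside a multiset is called a *move*.

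We claim that, at every stage, every $v$-cut can be obtained from $X_v$ by moves. After the initial splits, applying $(*)$ to them in reverse order shows that a $v$-cut has the form $\sum_wc_wX_w$. Independence of the targets forces it to equal $X_v$. After a later split producing $X'$, property $(*)$ shows that a $v$-cut has the form $Y+cX'$, where $Y$ consists of older pieces. Then $Y+cX$ was already a $v$-cut, and $c$ further moves give $Y+cX'$. This proves the claim.

A move raises the type of a multiset in the order $\sqsupset$. Hence
$$\operatorname{type}(Z)\sqsupseteq v\quad\text{for every }v\text{-cut }Z.\tag{5}$$
A move also raises $\lambda$ by at least one, and raises the largest generation by at most one. So every piece in a cut $Z$ has generation less than $\lambda(Z)$. By induction, a piece of generation $i$ has size at least $(2\Lambda)^{-(i+1)}$. Therefore
$$\text{every piece in a cut }Z\text{ has size at least }(2\Lambda)^{-\lambda(Z)}.\tag{6}$$

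*Step 3: termination.* Every piece has size at least $\delta/(2\Lambda)$. A cut thus has at most $4\Lambda/\delta$ pieces, and price at most $4\Lambda^2/\delta$. This bounds the generation of every piece ever created. Each generation is finite, by induction: its pieces come from pairs $(X,m)$ in which $m\in F$ and $X$ has at most $\Lambda$ pieces from earlier generations. So the process stops.

*Step 4: the polynomials.* Let $b$ be the final number of pieces, let $K=(b+1)^\Lambda$, and define
$$P_j=1+K^{\lambda_j}\sum_{\pi\text{ of type }j}z^{\operatorname{size}(\pi)}.$$
For $n\in F$, expanding $P^n$ gives at most $K$ terms. They have the form $K^{\lambda(X)}z^{\operatorname{size}(X)}$ with $\operatorname{type}(X)\le n$, and every such $X$ contributes. In particular, each coefficient of $P^n$ is at most $K^{\lambda(n)+1}$.

Call a number *live* if it is the size of a multiset contained in a cut. If $x$ is live, then every multiset of size $x$ is contained in a cut, since one can be exchanged for another. Let $J$ be the set of positive exponents that occur in some $P^n$, $n\in F$, and are either at most $\delta$ or not live. Define
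$$G=1+K^{\Lambda+1}\sum_{x\in J}z^x,\qquad Q_j=P_jG^{\lambda_j}.$$

To prove (a), suppose that $m\sqsupset n$. We first show that $P^mG\ge P^n$. Let $x>0$ be an exponent of $P^n$. If $x\in J$, the coefficient in $G$ is already large enough. Otherwise, $x=\operatorname{size}(X)>\delta$ for some $X$ that is contained in a cut and has type at most $n$. Since the refinement has stopped, the pair $(X,m)$ was chosen. So the coefficient of $z^x$ in $P^m$ is at least $K^{\lambda(m)}\ge K^{\lambda(n)+1}$, as required. As $G\ge1$ and $\lambda(m)>\lambda(n)$, we get
$$Q^m=P^mG^{\lambda(m)}\ge(P^mG)\,G^{\lambda(n)}\ge Q^n.$$

To prove (b), suppose that $m\not\sqsupseteq n$, so that $n\ne0$. The exponent $t_n$ occurs in $Q^n$. If it occurs in $Q^m$, then
$$t_n=\operatorname{size}(Y_0)+x_1+\dots+x_s,$$
where $\operatorname{type}(Y_0)\le m$, $s\le\Lambda$, and each $x_i\in J$. Write $x_i=\operatorname{size}(Y_i)$, with $Y_i$ nonempty and of type in $F$. Then $Z=Y_0+\dots+Y_s$ is an $n$-cut with $\lambda(Z)\le\Lambda+\Lambda^2$. By (6), all its pieces are larger than $\delta$. Each $x_i$ is therefore live and larger than $\delta$, which is impossible for a member of $J$. So $s=0$. Now (5) gives $m\sqsupseteq\operatorname{type}(Y_0)\sqsupseteq n$, a contradiction.

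*Step 5: integer exponents.* Send the elements of a basis of the final space $V$ to nearby rationals, and extend linearly to $f:V\to\mathbb Q$. If the approximation is close enough, $f$ is positive on all sizes of pieces, and injective on the finitely many exponents of the $Q^n$, $n\in F$. Scale $f$ so that these values are integers. Replacing $z^x$ by $z^{f(x)}$ respects products and preserves (a) and (b). ∎

We next turn the polynomials into distributions. Let $\nu^m$ denote the convolution of $m_j$ copies of each $\nu_j$.

**Proposition 3.2:** *For every $\epsilon>0$, there are finitely supported rational distributions $\nu_1,\dots,\nu_k$ on $\mathbb N$, with $\nu_j(0)\ge1-\epsilon$, such that for $m,n\in F$ we have $\nu^m\ge_{st}\nu^n$ if and only if $m\sqsupseteq n$.*

**Proof:** Let $D$ be the largest degree of the $Q^n$, $n\in F$. Put
$$W=1+\eta(z+\dots+z^D),\qquad R_j=Q_jW^{\lambda_j}.$$
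Write $c_x(m)$ for the coefficient of $z^x$ in $R^m$. By Lemma 3.1(b), we can fix a rational $\eta>0$ so small that, on $F$,
$$m\not\sqsupseteq n\ \Longrightarrow\ c_x(m)<c_x(n)\text{ for some }x\ge1.\tag{7}$$
By the choice of $D$, all coefficients of $R^n$ up to its degree are positive. If $m\sqsupset n$, then $R^m\ge R^nW$, so $c_x(m)\ge c_x(n)+\eta c_{x-1}(n)$. Thus
$$m\sqsupset n\ \Longrightarrow\ c_x(m)>c_x(n)\text{ for }1\le x\le\deg R^n.\tag{8}$$

For rational $p>0$, let $\nu_j(x)=c_x(e_j)p^x/R_j(p)$. Then $\nu^m(x)=c_x(m)p^x/R^m(p)$. As $p\to0$, we have $\nu_j(0)\to1$ and
$$\nu^m([x,\infty))=c_x(m)p^x+O(p^{x+1}).$$
Only finitely many comparisons are involved, so (7) and (8) give the result for small $p$. ∎

**Proof of Theorem 2.4:** Let $\mathcal B^r$ consist of $r$ independent observations from $\mathcal B$, and let $S_r$ be the sum of their log-likelihood ratios $\log(\mu_h/\mu_{h'})$. Since $\mathcal B$ is a base, each summand has a finite mean $d>0$ under $h$. We have
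$$g(\mathcal B^r,t)=\mathbb E_h(1-te^{-S_r})_+\in[0,1],\qquad g(\mathcal B[\nu],t)=\sum_r\nu(r)\,g(\mathcal B^r,t).$$
For fixed integers $x\ge1$ and $y,c\ge0$, the law of large numbers gives
$$\lim_{L\to\infty}g\bigl(\mathcal B^{Ly+c},e^{dL(x-1/2)}\bigr)=\begin{cases}1&\text{if }y\ge x,\\0&\text{if }y<x.\end{cases}\tag{9}$$

For (a), take the distributions of Proposition 3.2, and multiply all sample sizes by an integer $L$. If $m\sqsupseteq n$, then (2) and (3) give $\mathcal E^m\succeq\mathcal E^n$. Otherwise, the unscaled distributions satisfy $\nu^m([x,\infty))<\nu^n([x,\infty))$ for some $x\ge1$. By (9), these two numbers are the limits of $g(\mathcal E^m,t)$ and $g(\mathcal E^n,t)$ at $t=e^{dL(x-1/2)}$. For large $L$, (1) rules out dominance for all such pairs at once.

For (b), we superimpose finite realizations at separated scales, a device also used by Aubrun and Nechita [2009, Proposition 3.6]. Choose finite sets $F_1\subseteq F_2\subseteq\cdots$ of the kind above, with union $\mathbb N^k$, such that $F_1$ contains both sides of every generating pair. Let $r_i=\max_{m\in F_i}|m|$. We construct independent bounded random variables $N_{j,i}$ and margins $\gamma_i>0$, by induction on $i$.

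At stage $i$, choose $\epsilon_i>0$ with $\epsilon_i\le2^{-i}$ and $\epsilon_i\le2^{-i}\gamma_l/(2r_l)$ for all $l<i$. Apply Proposition 3.2 to $F_i$ and $\epsilon_i$. Let $N_{j,i}$ be $L$ times a variable with the $j$th resulting distribution, and consider the spaces with sample sizes $N_{j,1}+\dots+N_{j,i}$. The earlier summands are bounded, so they contribute only the constant $c$ in (9). We can therefore choose $L$ and $\gamma_i>0$ so that, for all $m,n\in F_i$ with $m\not\sqsupseteq n$, these spaces satisfy
$$g(\mathcal E^n,t)-g(\mathcal E^m,t)\ge\gamma_i\quad\text{for some }t.\tag{10}$$

Since $\sum_i\epsilon_i<\infty$, the sum $\sum_iN_{j,i}$ is almost surely finite. Let $\nu_j$ be its distribution. For $m\in F_i$, the stages after $i$ change the total sample size with probability at most $r_i\sum_{l>i}\epsilon_l\le\gamma_i/4$. They change each value of $g$ in (10) by at most that amount, so every required failure of dominance persists.

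Each generating pair satisfies stochastic dominance at every stage, and hence in the sum. By (2) and (3), it satisfies dominance. Transitivity and combination give $\mathcal E^m\succeq\mathcal E^n$ whenever $m\sqsupseteq n$. ∎

**Proof of Corollary 2.6:** Start with the spaces constructed for Theorem 2.4(a) over two hypotheses $h,h'$. Take $\{h,h'\}^M$ as the new set of hypotheses, and let each source make one independent observation about each coordinate. Simulations can be run coordinatewise, so dominance is preserved.

If $m\not\sqsupseteq n$, the proof above gives a prior on $\{h,h'\}$ for which the best probabilities $\alpha$ and $\beta$ of guessing one coordinate, with $\mathcal E^m$ and $\mathcal E^n$ respectively, satisfy $\alpha<\beta$. Use this prior independently on each coordinate. The task is to guess at least $M(\alpha+\beta)/2$ coordinates correctly. The coordinates remain independent given the observations, so guessing the likelier value in each is optimal. By the law of large numbers, the success probabilities tend to 0 and 1 as $M\to\infty$. In particular, dominance fails for large $M$. ∎

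The same polynomials settle the corresponding question for majorization. A finite probability vector $y$ is *majorized* by $y'$ exactly when $\sum_i\min(y_i,t)\ge\sum_i\min(y'_i,t)$ for all $t\ge0$ [Marshall, Olkin, and Arnold 2011]. By a theorem of Nielsen [1999], this relation governs the conversion of bipartite pure quantum states by local operations and classical communication.

**Proposition 3.3:** *For every admissible order and finite $F$, there are finite probability vectors $y_1,\dots,y_k$ such that, for $m,n\in F$, the tensor product $y^m$ is majorized by $y^n$ if and only if $m\sqsupseteq n$.*

**Proof:** Let $N$ be a large multiple of all denominators in the $R_j$. For each $x$, give $y_j$ exactly $c_x(e_j)N^x$ entries equal to $N^{-2x}/R_j(1/N)$. Then $y^m$ has $c_x(m)N^x$ entries equal to $N^{-2x}/R^m(1/N)$. Put $T_m(t)=\sum_i\min((y^m)_i,t)$. For $x\ge1$ and $t=N^{-2x}(1+O(1/N))$,
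$$T_m(t)=c_x(m)N^{-x}+O(N^{-x-1}).$$
So (7) gives the required failures.

Suppose that $m\sqsupset n$. The function $T_n$ is piecewise linear and eventually constant, while $T_m$ is concave and nondecreasing. Both vanish at 0, so it suffices to compare them at the corners $t=N^{-2x}/R^n(1/N)$ of $T_n$, where $0\le x\le\deg R^n$. For $x\ge1$, use (8). For $x=0$, both values are 1, because $R^m\ge R^n$. ∎

## 4 Axiomatizing strict dominance

Start with names $a_1,\dots,a_k$ for sources. A *term* is a formal product $a^m$, with $m\in\mathbb N^k$. The order of factors is ignored, and $1$ denotes the empty product. A *formula* is a Boolean combination of comparisons $s\succ t$ between terms. A *structure* assigns to each $a_j$ a finite regular evidence space $\mathcal E_j$ over $\mathcal H$. It satisfies $a^m\succ a^n$ if $\mathcal E^m\succ\mathcal E^n$. For instance, Example 2.1 gives a structure satisfying
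$$\neg(a\succ b)\wedge(a^2\succ b^2)\wedge\neg(a^3\succ b^3).$$

The axiom system $\mathbf{AX}^{\succ}$ has two parts. The first handles the connectives:

**Taut.** All instances of propositional tautologies.

**MP.** Modus ponens.

The second handles comparisons:

**D1.** $\neg(s\succ s)$.

**D2.** $(s\succ t)\wedge(t\succ u)\Rightarrow(s\succ u)$.

**D3.** $(s\succ t)\Rightarrow(su\succ tu)$.

**D4.** $a_j\succ1$.

**Theorem 4.1:** *For every finite $\mathcal H$ with at least two elements, $\mathbf{AX}^{\succ}$ is sound and complete for structures over $\mathcal H$. It remains complete if all likelihoods are required to be positive rationals.*

**Proof:** Soundness is Proposition 2.2. For completeness, extend a consistent formula $\varphi$ to a maximal consistent set. Put $m\sqsupset n$ if $a^m\succ a^n$ belongs to that set. By D1–D4, this order is admissible.

Let $F$ contain $0$, the unit vectors, and the exponents of all terms in $\varphi$. Apply Theorem 2.4(a) to a base over $\mathcal H$ with positive rational likelihoods. The resulting spaces have positive rational likelihoods, once sequences of impossible length are omitted. For $m,n\in F$, they satisfy $\mathcal E^m\succ\mathcal E^n$ exactly when $m\sqsupset n$. In particular, each strictly dominates $\mathcal E^0$ and so is regular. This structure satisfies $\varphi$. ∎

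Thus the valid formulas do not depend on the set of hypotheses. Any proposed law in this language that fails somewhere already fails with two.

## 5 Decision procedures

The semantics puts no bound on the number of observations, so a decision procedure for the reals does not by itself decide this logic. Theorem 2.4 reduces the problem to rewriting.

**Theorem 5.1:** *Satisfiability in the logic of Section 4 is PSPACE-complete, whether exponents are written in unary or in binary.*

**Proof:** For the upper bound, run through the truth assignments to the comparisons in $\varphi$ that make $\varphi$ true. Let $\Pi$ consist of the pairs assigned true. By Proposition 2.2, Lemma 2.3, and Theorem 2.4(a), the assignment holds in some structure exactly when $\Pi$ has a pricing and no pair assigned false lies in $\to_\Pi^+$.

Linear programming decides whether a pricing exists, and if so gives one with polynomially many bits [Schrijver 1986]. Every vector reachable from $m$ then has entries at most $\lambda(m)$, and so can be stored in polynomial space. Reachability is therefore in nondeterministic polynomial space, which equals PSPACE [Savitch 1970].

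For the lower bound, we add a clock to the usual simulation of Turing machines by Petri nets [Jones, Landweber, and Lien 1977]. Take a deterministic machine that, on the given input, uses polynomially many cells and halts within $2^p$ steps, where $p$ is polynomial in the input length. Use a name $[q,i]$ for state $q$ with the head at cell $i$, and a name $[\sigma,i]$ for symbol $\sigma$ in cell $i$. Add names $\mathit{acc},f_0,\dots,f_p$. The premises are
$$[q,i]\,[\sigma,i]\,f_0\succ[q',i']\,[\sigma',i]$$
for each transition at each cell, together with $[q_{\rm accept},i]\succ\mathit{acc}$ for each cell and $f_{l+1}\succ f_l^2$ for $l<p$. They have a pricing: give $f_l$ price $3^l$, give $\mathit{acc}$ price 1, and give the other names price 2.

Let $s$ be the term describing the initial configuration. If the machine accepts, then $sf_p$ rewrites to $\mathit{acc}$: expand $f_p$ into $2^p$ copies of $f_0$, follow the computation, and discard the rest. Conversely, until $\mathit{acc}$ appears, the state and tape factors of any reachable term form part of a reachable configuration, by induction on the number of steps. So $\mathit{acc}$ can appear only if the machine accepts. The conjunction of the premises with $\neg(sf_p\succ\mathit{acc})$ is therefore satisfiable exactly when the machine does not accept. Since PSPACE is closed under complement, hardness follows. ∎

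## 6 Conclusion

For regular, conditionally independent sources, the only inferences about strict dominance are those obtained by chaining comparisons, adding the same evidence to both sides, discarding evidence, and ruling out cycles. The known reversals under repetition and under added information are instances of this fact. Any finite pattern that escapes those inferences can be produced by tossing one coin a random number of times.

Our structures may contain ties, but the language cannot assert them, and Theorem 2.4 does not prescribe them. Ties obey further laws. For example, among finite spaces with positive likelihoods, equivalence of $\mathcal E\otimes\mathcal E$ and $\mathcal E'\otimes\mathcal E'$ forces equivalence of $\mathcal E$ and $\mathcal E'$. This is because the Hellinger transform is positive and multiplicative, and determines a space up to equivalence [Torgersen 1991]. We do not know a complete axiomatization once equivalence is added to the language. We have also made no attempt to minimize the number of observations, which in our construction is very large.
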